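# THE CONTINUOUS LIMIT OF PROXIMAL POINT ALGORITHMS WITH BREGMAN FUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point algorithm with a Bregman function $g$ is a discretization of the equation $(\nabla g(u))'+Tu\ni0$. We study the solvability of this equation without compactness assumptions. Let $g$ be strongly coercive, and bounded, uniformly convex and uniformly smooth on bounded sets. Under an asymptotic condition (L), weaker than the weak sequential continuity of $\nabla g$, the algorithm has a subsequence converging in norm to an integral solution as the steps tend to zero. Here $T$ is maximal monotone, has a zero, and either is a subdifferential or has a closed convex domain and a minimal section bounded on bounded sets. For powers of a uniformly convex and uniformly smooth norm, we prove that (L) is also necessary for solvability once three coordinates are added to the space. In particular, solutions exist in $\ell^p$. In $L^p[0,1]$, $p\ne2$, there is a Lipschitz convex function $f$ for which $(|u|^{p-2}u)'+\partial f(u)\ni0$ has no local solution from any bounded initial value.

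*2020 Mathematics Subject Classification.* Primary 47H05, 47J25, 47J35; Secondary 46B20.

*Key words and phrases.* Bregman function, doubly nonlinear equation, duality mapping, maximal monotone operator, mirror flow, proximal point algorithm.

## 1. Introduction

For a maximal monotone operator $T$ in a Hilbert space, the *proximal point algorithm* of Martinet [16] and Rockafellar [18] is the implicit Euler scheme for $u'+Tu\ni0$. By Kōmura's theorem [15], this equation is solvable from every point of $D(T)$, and the iterates converge to the solution as the steps tend to zero; see Brézis [6]. No compactness is needed. Crandall and Liggett [7] extended this convergence to $m$-accretive operators in Banach spaces.

A monotone operator on a Banach space $E$ takes its values in $E^*$. Continuing the work in [13], Kohsaka and Takahashi [14] studied for such operators a family of methods containing
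$$x_k=(\nabla g+h_kT)^{-1}\nabla g(x_{k-1})\quad(k=1,2,\dots),\tag{1}$$
where $g$ is a Bregman function. With steps bounded away from zero, they obtained weak convergence to a zero of $T$ when $\nabla g$ is *weakly sequentially continuous*. The equation discretized by (1) is
$$\frac{d}{dt}\nabla g(u(t))+Tu(t)\ni0,\qquad u(0)=x.\tag{2}$$
When $T=\partial f$, it is called the *mirror flow* of $f$. It differs from the metric gradient flow of [2], in which the duality mapping is applied to $u'$.

Equations of the form (2) also have a long history as doubly nonlinear equations; see Grange and Mignot [10], DiBenedetto and Showalter [8] and Alt and Luckhaus [1]. These works rely on the compactness of an operator or of an embedding. Recently, Shimoyama [19] used (1) to construct mirror flows in connection with $p$-Laplacian eigenvalue problems. The resolvents in (1) need not be nonexpansive, so the Hilbert space argument is unavailable. As far as we know, it has not been decided whether monotonicity can replace compactness in (2), even for a Lipschitz convex function and the duality mapping of $L^p$.

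We show that the answer is governed by the following condition on the conjugate function $g^*$:

**(L)** If $\xi_n\rightharpoonup0$ and $\eta_n\rightharpoonup0$ in $E^*$ and $g^*(\xi_n)-g^*(\eta_n)\to0$, then $g^*(w+\xi_n)-g^*(w+\eta_n)\to0$ for every $w\in E^*$.

When $g$ is a power of the norm, this says that $E^*$ has property (L) in the sense of Kalton [12].

For the functions $g$ of [14, Theorem 5.2], condition (L) gives a solution of (2) as a norm limit of a subsequence of the approximations (1) (Theorem 4.1). The operator must have a zero. It may be any subdifferential, or the operator of a variational inequality whose monotone mapping is bounded on bounded sets.

Conversely, let $E$ be uniformly convex and uniformly smooth, and let $g$ be a power of the norm of $\ell_p^3\oplus_pE$. If $E^*$ fails (L), then (2) has no local solution for some Lipschitz convex function and some initial value (Theorem 5.1). Together, these results characterize solvability (Theorem 5.2). We do not claim uniqueness of solutions, existence for all maximal monotone operators, or necessity of (L) without the added coordinates.

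Section 2 collects definitions and cited results, and Section 3 contains four lemmas. Sections 4 and 5 treat existence and nonexistence. In Section 6, we characterize the weak sequential continuity of the duality mapping through (2), and we treat $\ell^p$ and $L^p$.

## 2. Preliminaries

All spaces are real and reflexive. Throughout, $p,r\in(1,\infty)$, and $q,r'$ are their conjugate exponents. We write $t_+=\max\{t,0\}$.

We call a continuous convex function $g:E\to\mathbb R$ *admissible* if it is strongly coercive, and bounded, uniformly convex and uniformly smooth on bounded sets. Its Bregman distance is
$$D(y,x)=g(y)-g(x)-\langle y-x,\nabla g(x)\rangle=g(y)-\langle y,\nabla g(x)\rangle+g^*(\nabla g(x)).$$
We use the following facts from [14, Sections 2 and 3] and [20]. The function $g^*$ is admissible. The mappings $\nabla g$ and $\nabla g^*$ are mutually inverse, and are bounded and uniformly continuous on bounded sets. The sublevel sets of $D(y,\cdot)$ are bounded. For bounded sequences,
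$$D(x_n,y_n)\to0\ \Longrightarrow\ \|x_n-y_n\|\to0,\tag{3}$$
and the same holds for the Bregman distance of $g^*$.

If $E$ is uniformly convex and uniformly smooth, then $\|\cdot\|^r/r$ is admissible, and its gradient is the duality mapping $J_r$. For this function, (L) is equivalent to the same condition with $g^*$ replaced by the norm of $E^*$. We then say that *$E^*$ has property* (L).

Let $T\subset E\times E^*$ be maximal monotone. The resolvents in (1) are single-valued and everywhere defined [14, Section 2 and Lemma 7.2]. Given nodes $0=t_0<t_1<\cdots\to\infty$, put $h_k=t_k-t_{k-1}$ and $x_0=x$. The *discrete trajectory* from $x$ equals $x$ at $0$ and $x_k$ on $(t_{k-1},t_k]$. Its *mesh* is $\sup_kh_k$.

The next definition adapts Bénilan's integral solutions [4].

**Definition 2.1.** A continuous curve $u$ on an interval starting at $0$ is a *solution* of (2) if $u(0)=x$ and
$$D(y,u(t))-D(y,u(s))\le\int_s^t\langle y-u(\tau),y^*\rangle\,d\tau\tag{4}$$
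for all $s\le t$ and $(y,y^*)\in T$. A *local solution* is a solution on some interval of positive length.

Besides the infinite Ramsey theorem, we need two known results.

**Theorem 2.2** ([20, Theorem 2.4.18]). *Let $\Lambda$ be a compact Hausdorff space and let $f_\lambda:E\to\mathbb R$, $\lambda\in\Lambda$, be continuous convex functions. Suppose that $\lambda\mapsto f_\lambda(u)$ is upper semicontinuous for each $u$, and put $f=\max_\lambda f_\lambda$. Then $\partial f(u)$ is the closed convex hull of the union of the sets $\partial f_\lambda(u)$ with $f_\lambda(u)=f(u)$.*

The functions attaining the maximum are called *active*.

**Theorem 2.3** ([5, 11]). *In a uniformly convex space, every weakly null sequence bounded away from zero has a subsequence $\{\xi_n\}$ such that $\|\sum\alpha_n\xi_n\|\le C(\sum|\alpha_n|^\kappa)^{1/\kappa}$ for all finite sums, for some $C>0$ and $\kappa>1$.*

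## 3. Lemmas

**Lemma 3.1.** *Let $g$ be admissible and let $T$ be maximal monotone, everywhere defined and bounded on bounded sets. A continuous curve $u$ satisfies (4) if and only if $v=\nabla g(u)$ is locally Lipschitz and $-v'(t)\in Tu(t)$ almost everywhere.*

*Proof.* By convexity of $g^*$, the left side of (4) is at least $\langle u(s)-y,v(t)-v(s)\rangle$. Taking all $y$ with $\|y-u(s)\|\le1$, we see that (4) makes $v$ locally Lipschitz, and hence differentiable almost everywhere.

For locally Lipschitz $v$, we have $\frac d{dt}D(y,u)=\langle u-y,v'\rangle$ wherever $v'$ exists. Thus (4) gives $\langle u-y,-v'-y^*\rangle\ge0$ at these times for all $(y,y^*)\in T$, and maximality gives $-v'\in Tu$. The converse follows from monotonicity by integration. □

**Lemma 3.2.** *Let $g$ be admissible. Then $\nabla g$ is weakly sequentially continuous if and only if $\nabla g^*$ is. In this case, $g$ satisfies* (L).

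*Proof.* Suppose that $\nabla g$ is weakly sequentially continuous and $v_n\rightharpoonup v$. Every weak subsequential limit $u$ of the bounded sequence $\{\nabla g^*(v_n)\}$ satisfies $\nabla g(u)=v$. Hence $\nabla g^*(v_n)\rightharpoonup\nabla g^*(v)$. The converse is symmetric. If $\xi_n\rightharpoonup0$, then
$$g^*(w+\xi_n)-g^*(\xi_n)=\int_0^1\langle\nabla g^*(tw+\xi_n),w\rangle\,dt\to g^*(w)-g^*(0),$$
which implies (L). □

In the next two lemmas, $E$ is uniformly convex and uniformly smooth, and $K=J_p^{-1}:E^*\to E$. This mapping is positively homogeneous of degree $q-1$. Given $w$, $\{\xi_n\}$ and $\{\eta_n\}$ in $E^*$, let $B_n$ be the closed absolutely convex hull of
$$\{w\}\cup\{\xi_m,\eta_m:m\ne n\}.$$

**Lemma 3.3.** *Let $w,\xi_n,\eta_n$ lie in the unit ball of $E^*$, where both sequences are weakly null and bounded away from zero. Let $\varepsilon>0$. After passing to a common subsequence, we have*
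$$|\langle K\chi,\xi_n\rangle|\le\varepsilon,\qquad|\langle K\chi,\eta_n\rangle|\le\varepsilon\qquad(n\in\mathbb N,\ \chi\in B_n).$$

*Proof.* We may assume that both sequences satisfy the estimate of Theorem 2.3. Consider a finite absolutely convex combination
$$\chi=\alpha_0w+\sum_{m\ne n}(\alpha_m\xi_m+\alpha'_m\eta_m).$$
Deleting the terms with $|\alpha_m|+|\alpha_m'|\le1/k$ changes $\chi$ by at most $2Ck^{-1+1/\kappa}$ and leaves at most $k$ indices $m$. Since $K$ is uniformly continuous on bounded sets, it suffices to obtain the bound $\varepsilon/2$ for
$$\chi=\alpha_0w+\sum_{i=1}^l(\alpha_i\xi_{m_i}+\alpha_i'\eta_{m_i}),\qquad m_1<\dots<m_l,\quad m_i\ne n,$$
where $l$ and the coefficient vector range over a fixed finite set.

Fix a coefficient vector, the position of $n$ among the $m_i$, and one of the four sequences $\pm\xi_n,\pm\eta_n$, denoted by $\omega_n$. Call $\{n,m_1,\dots,m_l\}$ *bad* if $\langle K\chi,\omega_n\rangle>\varepsilon/2$. Ramsey's theorem gives an infinite set homogeneous for all of these finitely many colorings.

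Suppose that one coloring is bad throughout this set. Fix the indices that precede $n$, and let those that follow $n$ tend to infinity. A weak cluster point $u$ of the corresponding vectors $K\chi$ satisfies $\langle u,\omega_n\rangle\ge\varepsilon/2$ for infinitely many $n$. This contradicts $\omega_n\rightharpoonup0$. □

The failure of (L) allows weakly null perturbations to grow from zero while satisfying a strict dissipation inequality.

**Lemma 3.4.** *Suppose that $E^*$ fails property* (L). *There are $w$ and weakly null sequences $\{\xi_n\},\{\eta_n\}$ in the unit ball of $E^*$, constants $c,C_0>0$, and a $C^1$ curve $\gamma=(a,b_1,b_2):[0,\infty)\to\mathbb R^3$ with $\gamma(0)=0$ such that, with*
$$\zeta_n=b_1\xi_n+b_2\eta_n,\qquad\Gamma_n=aw+\zeta_n,$$
*the following hold for all $n$ and $s>0$:*

1. *$s^{-2}\gamma'(s)$ is periodic in $\log s$, and $|a'(s)|+|b_1'(s)|+|b_2'(s)|\le C_0s^2$;*
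2. *$\langle K\Gamma_n(s),\zeta_n'(s)\rangle\le-4cs^{3q-1}$;*
3. *$|\langle K\chi,\zeta_n'(s)\rangle|\le cs^{3q-1}$ for all $\chi\in C_0s^3B_n$.*

*Proof.* After scaling and passing to subsequences, we have $w$ and weakly null sequences in the unit ball with
$$\lim\|\xi_n\|=\lim\|\eta_n\|>0,\qquad\lim\|w+\xi_n\|<\lim\|w+\eta_n\|.$$
Replacing $\{\eta_n\}$ by a subsequence, we may assume that $\langle K\xi_n,\eta_n\rangle\to0$. Then $\liminf\|b_1\xi_n+b_2\eta_n\|>0$ for every $b=(b_1,b_2)\ne0$.

Put $H_n(a,b)=\|aw+b_1\xi_n+b_2\eta_n\|^q/q$. By the Arzelà–Ascoli theorem, we may assume that $H_n\to H$ in $C^1$ on bounded sets. The function $H$ is convex and positively $q$-homogeneous. For $b\ne0$ and $\chi_n=b_1\xi_n+b_2\eta_n$, uniform convexity of $E^*$ gives
$$\nabla_bH(a,b)\cdot b=\lim\langle K(aw+\chi_n)-K(aw),\chi_n\rangle>0.\tag{5}$$
Hence the level set of $H(a,\cdot)$ through any $b\neq0$ is a $C^1$ curve meeting each ray from the origin once. Moreover, $H(0,e_1)=H(0,e_2)$ and $H(1,e_1)<H(1,e_2)$. Therefore $H(1,e_2)=H(1,\mu e_1)$ for some $\mu>1$.

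Consider the path
$$(0,e_1)\to(0,e_2)\to(1,e_2)\to(1,\mu e_1)\to(0,\mu e_1).$$
On its first and third arcs, $b$ follows a level curve with $a$ fixed. On the other two, $b$ is fixed. Parametrize it as a $C^1$ curve $\tilde\gamma=(\tilde a,\tilde b)$ on $[0,P]$, where $e^{4P}=\mu$, with zero velocity at the ends of each arc. Extend it to $\mathbb R$ by $\tilde\gamma(\tau+P)=\mu\tilde\gamma(\tau)$. Then $\tilde b\ne0$ and $\nabla_bH(\tilde\gamma)\cdot\tilde b'=0$ everywhere.

Put $\gamma(s)=s^{-1}\tilde\gamma(\log s)$. We have $\gamma(e^Ps)=e^{3P}\gamma(s)$, which gives assertion 1 and the $C^1$ extension to $s=0$. By (5),
$$\nabla_bH(\gamma(s))\cdot b'(s)=-s^{-q-1}\,\nabla_bH(\tilde\gamma(\log s))\cdot\tilde b(\log s)<0.$$
After division by $s^{3q-1}$, the left side is periodic in $\log s$, and this remains true with $H_n$ in place of $H$. Thus assertion 2 holds for some $c>0$ and all large $n$. Discard the other indices and apply Lemma 3.3 with $\varepsilon=cC_0^{-q}$ to obtain assertion 3. □

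## 4. Existence of the Continuous Limit

**Theorem 4.1.** *Let $g$ be an admissible function on $E$ satisfying* (L), *and let $T\subset E\times E^*$ be maximal monotone with $T^{-1}0\ne\emptyset$. Assume one of the following:*

(a) *$D(T)$ is closed and convex, $\operatorname{dist}(0,Ty)$ is bounded on bounded subsets of $D(T)$, and $x\in D(T)$;*

(b) *$T=\partial f$ for a proper lower semicontinuous convex function $f$, and $f(x)<\infty$.*

*Then every sequence $\{u_n\}$ of discrete trajectories from $x$ with meshes $\delta_n\to0$ has a subsequence converging in norm, uniformly on bounded intervals, to a solution of (2) on $[0,\infty)$.*

*Proof.* Put $a_k=(\nabla g(x_{k-1})-\nabla g(x_k))/h_k\in Tx_k$. Then
$$D(y,x_k)-D(y,x_{k-1})=h_k\langle y-x_k,a_k\rangle-D(x_k,x_{k-1}).$$
Let $t^n$ be the first node of $u_n$ not smaller than $t$. For $s\le t$ and $(y,y^*)\in T$, summation gives
$$D(y,u_n(t))-D(y,u_n(s))\le\int_{s^n}^{t^n}\langle y-u_n,y^*\rangle\,d\tau.\tag{6}$$
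In case (b), we also have, for $f(y)<\infty$,
$$D(y,u_n(t))-D(y,u_n(s))\le\int_{s^n}^{t^n}\big(f(y)-f(u_n)\big)\,d\tau.\tag{7}$$
Applied to one step with $y=x_{k-1}$, this shows that $f(u_n)$ is nonincreasing.

Taking $y\in T^{-1}0$ in (6), we see that $u_n$ and $v_n=\nabla g(u_n)$ are uniformly bounded. Taking $y=u_n(s)$ in (6) or (7), we obtain $D(u_n(s),u_n(t))\le C(t-s+\delta_n)$. By (3), there is a continuous nondecreasing function $\omega$ with $\omega(0)=0$ such that
$$\|u_n(t)-u_n(s)\|+\|v_n(t)-v_n(s)\|\le\omega(t-s+\delta_n).\tag{8}$$

By a diagonal argument, we may assume that $u_n(t)\rightharpoonup\bar u(t)$ and $v_n(t)\rightharpoonup v(t)$ for every $t$. Put $\xi_n(t)=v_n(t)-v(t)$. We may also assume that
$$m(t)=\lim_n g^*(\xi_n(t))-g^*(0)$$
exists for every $t$. The function $m$ is continuous, bounded and nonnegative, and $m(0)=0$. In case (b), Helly's theorem lets us assume that $f(u_n(t))\to F(t)$ for every $t$, with $F$ bounded and nonincreasing.

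In case (a), $\bar u(s)\in D(T)$. In case (b), $f(\bar u(s))\le F(s)$. Hence (6) and (7) give
$$\limsup_n\big[D(\bar u(s),u_n(t))-D(\bar u(s),u_n(s))\big]\le(t-s)\,\varepsilon(s,t),\tag{9}$$
where $\varepsilon(s,t)=C\omega(t-s)$ in case (a) and $\varepsilon(s,t)=F(s)-F(t)$ in case (b).

We next show that $m=0$. Fix $\delta>0$, and let $s<t$ satisfy $\delta\le m(s)<m(t)$. Along a subsequence,
$$G(\mu)=\lim_n g^*(\mu\xi_n(s))-g^*(0)$$
exists for all $\mu\ge0$. The function $G$ is convex, $G(0)=0$ and $G(1)=m(s)$. So $G(\mu)=m(t)$ for some $\mu\in(1,m(t)/\delta]$. Since $g^*$ is Lipschitz on bounded sets,
$$m(t)-m(s)\le C_\delta(\mu-1).\tag{10}$$
Apply (L) to $\xi_n(t)$ and $\mu\xi_n(s)$, and then use convexity:
$$\begin{aligned}g^*(v_n(t))&=g^*(v(t)+\mu\xi_n(s))+o(1)\\&\ge g^*(v_n(s))+\langle u_n(s),v(t)-v(s)+(\mu-1)\xi_n(s)\rangle+o(1).\end{aligned}$$
Consequently, the bracket in (9) is at least
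$$(\mu-1)\big\langle\nabla g^*(v(s)+\xi_n(s))-\nabla g^*(v(s)),\,\xi_n(s)\big\rangle+o(1).$$
Since $m(s)\ge\delta$, the number $\liminf\|\xi_n(s)\|$ has a positive lower bound independent of $s$. By (3) for $g^*$, so does the lower limit of the last pairing. Combining this with (9) and (10), we obtain
$$m(t)-m(s)\le C'_\delta(t-s)\,\varepsilon(s,t)\qquad\text{whenever }s<t\text{ and }m(s)\ge\delta.$$
Summing over partitions with mesh tending to zero shows that $m$ is nonincreasing on every interval where $m\ge\delta$. Since $\delta$ is arbitrary, $m$ is continuous and $m(0)=0$, we conclude that $m=0$.

Thus $g^*(\xi_n(t))-g^*(0)-\langle\nabla g^*(0),\xi_n(t)\rangle\to0$, and $\xi_n(t)\to0$ by (3). Hence $u_n(t)\to\nabla g^*(v(t))$. By (8), the convergence is locally uniform and the limit is continuous. Passing to the limit in (6) gives (4). □

## 5. Nonexistence of the Continuous Limit

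Godunov [9] showed that Peano's theorem fails in every infinite-dimensional Banach space. Here the vector field must come from a convex function, and Theorem 4.1 shows that this is a real restriction.

Our construction follows the logic of Benardete's paradox [3]. One coordinate serves as a clock and passes through rounds that accumulate at time zero. Each round uses Lemma 3.4 to test whether a second coordinate is positive, however small it may be, and records the answer in a third. If the second coordinate is zero, the round makes it positive. If it is positive, the round keeps it positive without increasing its dual coordinate. No curve starting from zero can obey both rules.

**Theorem 5.1.** *Let $E$ be uniformly convex and uniformly smooth, and suppose that $E^*$ fails property* (L). *Let $X=\ell_p^3\oplus_pE$, $g=\|\cdot\|_X^r/r$ and $x=(1,0,0,0)$. There is a Lipschitz convex function on $X$, attaining its minimum, for whose subdifferential (2) has no local solution. Moreover, no sequence of discrete trajectories from $x$ with meshes tending to zero converges pointwise in norm on an interval $[0,t_0]$ with $t_0>0$.*

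*Proof.* **Step 1. The function.** We use the objects of Lemma 3.4 and put $\zeta_\infty=0$. Let $\beta=r-1$, and fix $\varepsilon>0$ with $2\cdot32^{q-1}\varepsilon^q\le c$. Write points of $X$ as $(1+\theta,\sigma,\rho,z)$.

Let $L:\mathbb R\to\mathbb R$ be the continuous convex function which vanishes on $(-\infty,0]$, has slope $4^{-pN}$ on $I_N=[2^{-N-1},2^{-N}]$ for each integer $N\ge2$, and is affine on $[1/8,\infty)$. Let $\ell_N$ be the affine function equal to $L$ on $I_N$, and put $\ell_\infty=0$. Then $L=\max_{2\le N\le\infty}\ell_N$, and
$$\partial L(\sigma)\subset[0,(2\sigma_+)^{2p}],\qquad\ell_N(\sigma)<0\quad\text{if }N<\infty\text{ and }\sigma\le2^{-N-2}.\tag{11}$$

Let $j_0$ be a large integer and put $\bar\tau=16^{1-j_0}$. For $j\ge j_0$, put $d=d_j=16^{-j}$ and call $[d,16d]$ *round $j$*. To each *label* $\tau\in[0,\bar\tau]$ we attach convex functions $\psi(\sigma,\rho,z)$ as follows.

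**(T)** The *test windows* of the round are $[\tau_0,\tau_0+d]$, where $\tau_0=2d$ or $6d$. Put $\nu(N)=\lfloor N/2\rfloor$ in the first and $\nu(N)=\lfloor(N+1)/2\rfloor$ in the second, with $\nu(\infty)=\infty$. To $\tau=\tau_0+s$ attach the *idle* function $\psi_\tau=-a'(s)\langle z,w\rangle$ and the functions $\psi_\tau+\Delta_N(s)$, $2\le N\le\infty$, where
$$\Delta_N(s)=\ell_N(\sigma)-\langle z,\zeta'_{\nu(N)}(s)\rangle-2cs^{3q-1}-\kappa(s)\rho,\qquad\kappa(s)=\varepsilon d(2s-d)_+\le\varepsilon s^2.$$
We say that $\psi_\tau+\Delta_N(s)$ has *mode* $\nu(N)$.

**(R)** To labels in the *reset windows* $[4d,5d]$ and $[8d,9d]$ attach $L(\sigma)+4C_0d^2\|z\|$.

**(P)** To labels in the *push window* $[10d,11d]$ attach $L(\sigma)+\varepsilon d^2(\delta-\rho-\sigma)_+$, where $\delta=(\varepsilon d^3/10)^{q-1}$.

**(N)** To every label not interior to a window, including $0$, attach $L(\sigma)$.

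Taking all these pairs $(\tau,\psi)$, define
$$f(1+\theta,\sigma,\rho,z)=\sup_{(\tau,\psi)}\Big\{(\tau-\beta)\theta-\frac{\tau^2}2+\psi(\sigma,\rho,z)\Big\}.\tag{12}$$
The functions in braces are convex and have a common Lipschitz constant.

Let $\Psi_\tau$ be the maximum of the functions attached to $\tau$. Put $e(\tau)=s$ on test windows, $e(\tau)=d$ on the other windows and $e(\tau)=0$ elsewhere. Then $e(\tau)\le\tau$ and
$$|\Psi_\tau-L(\sigma)|\le C_1e(\tau)^2\big(|\sigma|+|\rho|+\|z\|+\tau^{3q-3}\big),\tag{13}$$
with $C_1$ independent of $j_0$. Choose $j_0$ so that $\bar\tau\le\beta/2$ and $C_1\bar\tau^{3q-3}\le1/8$. Then $f\ge-\beta\theta$ everywhere, and
$$f(1+\theta,0,0,0)=-\beta\theta\quad(\theta\le0),\qquad f(1+\theta,0,0,0)\le-\beta\theta/2\quad(\theta\ge0).\tag{14}$$
Thus $\max\{f,-1\}$ is Lipschitz and convex, attains its minimum, and equals $f$ near $x$. It suffices to rule out local solutions for $f$.

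The pairs belonging to one round are indexed by a finite disjoint union of compact intervals and products of such intervals with $\{2,3,\dots,\infty\}$. The functions depend pointwise continuously on this index, because $\xi_n,\eta_n\rightharpoonup0$. Compactify the disjoint union of all rounds by the single pair with label $0$. By (13), the dependence is upper semicontinuous at that point. Hence Theorem 2.2 applies to (12).

**Step 2. The clock.** Suppose that $u=(1+\theta,\sigma,\rho,z)$ is a local solution, and write $v=\nabla g(u)=(\theta^*,\sigma^*,\rho^*,z^*)$. With $\pi=\|v\|^{r'-q}$, we have
$$u=\pi\big(|\theta^*|^{q-2}\theta^*,\ |\sigma^*|^{q-2}\sigma^*,\ |\rho^*|^{q-2}\rho^*,\ Kz^*\big).\tag{15}$$
By Lemma 3.1, $v$ is Lipschitz. Almost everywhere, $-v'$ belongs to the closed convex hull of the subgradients of the active functions.

Below, $o(1)$ refers to $t\to0$, uniformly over modes and active functions. We consider only rounds with $j$ sufficiently large.

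Since $v(0)=(1,0,0,0)$, we have $\pi=1+o(1)$. The derivatives of $|\sigma^*|^q$, $|\rho^*|^q$ and $\|z^*\|^q$ are $o(1)$. Hence $\theta'=(r'-1)(\theta^*)'+o(1)$. Since $(\theta^*)'\ge\beta/2$, the function $\theta$ is strictly increasing near $0$.

Compare an active label $\tau$ with the label $\theta$ in (12). This gives
$$(\tau-\theta)^2/2\le\Psi_\tau-\Psi_\theta.$$
By (13), we first get $(\tau-\theta)^2\le(1/4+o(1))(\tau^2+\theta^2)$, so $\tau\le3\theta$. A second use of (13) gives $|\tau-\theta|\le o(1)(e(\tau)+e(\theta))$. Since $(r'-1)\beta=1$, it follows that
$$\theta'=1+o(1),\qquad\tau=(1+o(1))\theta.\tag{16}$$
Near a test window, put $\bar s=\theta-\tau_0$. For $-d/2\le\bar s\le3d/2$, we have $e(\theta)\le\bar s_+$ and $e(\tau)\le\bar s_++|\tau-\theta|$. Therefore
$$|\tau-\theta|\le o(1)\,\bar s_+.\tag{17}$$
In particular, no function of this window is active while $\bar s<0$.

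**Step 3. Bounds for $z^*$ and $\rho^*$.** Where $z^*\ne0$, we have $\|z^*\|'=\langle z/\|z\|,(z^*)'\rangle$. A test function contributes at most $C_0d^2$ to this derivative, a reset function contributes $-4C_0d^2$, and the others contribute zero.

By (16), the functions of one window can be active for a time at most $(1+o(1))d$. They are the only active functions for a time at least $(1-o(1))d$. Summing over the current and earlier rounds gives $\|z^*\|\le3C_0d^3$. Hence every reset window brings $z^*$ to zero, and it stays there until the next test window. Thus
$$z^*=0\quad\text{when }\theta=\tau_0.\tag{18}$$

Similarly, $\rho^*$ is nondecreasing and gains at most $(3+o(1))\varepsilon d^3$ in a round. Hence
$$0\le\rho^*\le4\varepsilon d^3\ \text{ during the round},\qquad\rho^*\le\varepsilon d^3/1000\ \text{ at its start}.\tag{19}$$
Since $\kappa(s)=0$ for $s\le d/2$, the choice of $\varepsilon$ gives
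$$0\le\kappa(s)\rho\le cs^{3q-1}.\tag{20}$$

**Step 4. The first activation of a mode.** Fix a test window. The times at which a compact family of its functions contains an active function form a closed set. So a first such time exists whenever there is one at all.

Suppose that the finite mode $n$ has not been active in this window before time $t$. Until then, $(z^*)'\in(1+o(1))C_0\bar s^2B_n$, by (17) and Lemma 3.4(1). Using (16) and (18), we obtain
$$z^*(t)\in(1/3+o(1))C_0\bar s^3B_n\subset C_0s^3B_n$$
for every test label $\tau_0+s$ active at time $t$. Lemma 3.4(3), $\pi\le2$ and (20) now give
$$\Delta_N(s)\le\ell_N(\sigma)\qquad\text{if }\nu(N)=n.\tag{21}$$
Comparing with the idle function at a supposed first activation time, we conclude:

(∗) *If $\ell_N(\sigma)<0$ for all $N$ with $\nu(N)=n$ while $0\le\bar s\le3d/2$, then mode $n$ is never active in this window.*

Also, $\Delta_\infty(s)<0$ for $s>0$. Thus mode $\infty$ can be active only with $s=0$, where it coincides with the idle function.

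Let $\sigma_j$ be the value of $\sigma^*$ when $\theta=d_j$. Round $j$ starts with $\sigma_j$ and ends with $\sigma_{j-1}$.

**Step 5. If $\sigma_j\le0$, then $\sigma_{j-1}\ge\sigma_j$. If $\sigma_j=0$, then $\sigma_{j-1}>0$.**

Only push functions can increase $\sigma^*$. So $\sigma\le0$ during both tests, and no finite mode is active by (11) and (∗). In particular, the tests leave $\rho^*$ unchanged. By (11) and (15), throughout the round we have
$$(\sigma^*)'\ge-(\sigma^*)_+.\tag{22}$$
Thus $\sigma^*$ cannot decrease while nonpositive, and it remains positive once it is positive. This proves the first assertion.

Let $\sigma_j=0$, and consider the times with $10.01d\le\theta\le10.04d$. Only push functions are active then. By (16) and (19), $\rho^*<\varepsilon d^3/20$, so $\rho<\delta$. If $\sigma^*$ vanished at all of these times, we would have $(\sigma^*)'=\varepsilon d^2$ there, which is impossible. Hence $\sigma^*$ becomes positive, and $\sigma_{j-1}>0$.

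**Step 6. If $\sigma_j>0$, then $0<\sigma_{j-1}\le\sigma_j$.**

Choose an integer $k$ such that $\sigma\in[2^{-k-1/2},2^{-k+1/2}]$ at the start of the round. Then $k$ is large, and $\sigma_j$ is comparable to $2^{-k(p-1)}$.

While $\theta\le9.5d$, the function $\sigma^*$ is nonincreasing, so $\sigma<2^{-k+1}$. Each mode corresponds to at most two consecutive values of $N$. By (11) and (∗), no test function with $N\le k-4$ is active. Hence $(\sigma^*)'\ge-4^{-p(k-3)}$ and $\sigma^*=(1+o(1))\sigma_j$. It follows that
$$2^{-k-1}<\sigma<2^{-k+1}\qquad(d\le\theta\le9.5d).$$
On this range, $\max\{\ell_{k-1},\ell_k\}=L$, and $\ell_N<L$ for every other $N$, including $\infty$.

In one of the two test windows, $\nu(k-1)=\nu(k)$. Fix this window and denote the common value by $n$. We claim that only mode $n$ is active for $0<\bar s\le0.99d$.

By (17), all active labels at these times are interior to the window. The functions of the window which are not of mode $n$, including the idle ones, form a compact family. None of them is active at $\bar s=0$, because their values at the label $\tau_0$ are less than $L(\sigma)$.

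Suppose that one of them first becomes active at a time with $0<\bar s\le0.99d$, and let $\tau_0+s$ be its label. Before this time, (17) and Lemma 3.4(1) give $(z^*)'=\Gamma_n'(\bar s)+o(\bar s^2)$. By (16) and (18), at this time we have
$$z^*=\Gamma_n(s)+o(s^3),\qquad z=K\Gamma_n(s)+o(s^{3q-3}).$$
Lemma 3.4(2) and (20) yield
$$\max\{\Delta_{k-1}(s),\Delta_k(s)\}\ge L(\sigma)+(1-o(1))cs^{3q-1}>L(\sigma).$$
On the other hand, (21) gives $\Delta_N(s)\le L(\sigma)$ for every other finite mode, and $\Delta_\infty(s)\le0<L(\sigma)$. So the function in question is not active. This proves the claim.

Consequently, $\rho^*$ gains at least
$$\int_0^{0.99d}\kappa(s)\,ds-o(d^3)>\varepsilon d^3/5$$
in this window, and $\rho>\delta$ for the rest of the round. For $9.5d\le\theta\le16d$, only functions of types (P) and (N) are active. Hence (22) holds and $\sigma$ stays positive. Since $\delta-\rho-\sigma<0$, there is no push. Thus $\sigma^*$ is positive and nonincreasing throughout the round.

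**Step 7. Conclusion.** Continuity at time zero gives $\sigma_j\to0$ as $j\to\infty$. If $\sigma_j<0$ for some large $j$, Steps 5 and 6 give $\sigma_j\ge\sigma_{j+1}\ge\cdots$, which is impossible. So $\sigma_j\ge0$ for all large $j$. The same steps then give $\sigma_j>0$ for all large $j$. By Step 6, $0<\sigma_j\le\sigma_{j+1}\le\cdots$, again contradicting $\sigma_j\to0$. There is therefore no local solution.

Finally, (6) and (8) were proved without (L). They show that a pointwise norm limit of discrete trajectories with meshes tending to zero would be a solution. □

**Theorem 5.2.** *Let $E$ be uniformly convex and uniformly smooth, let $X=\ell_p^3\oplus_pE$, and let $g=\|\cdot\|_X^r/r$. The following are equivalent:*

1. *$E^*$ has property* (L);
2. *the conclusion of Theorem 4.1 holds for every maximal monotone operator on $X$ with a zero and every initial value satisfying* (a) *or* (b);
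3. *for every Lipschitz convex function $f$ on $X$ attaining its minimum and every $x\in X$, equation (2) with $T=\partial f$ has a local solution.*

*Proof.* The finite-dimensional components of a weakly null sequence in $X^*=\ell_q^3\oplus_qE^*$ tend to zero. Hence $X^*$ inherits (L) from $E^*$, and Theorem 4.1 shows that 1 implies 2. Clearly, 2 implies 3. Theorem 5.1 shows that 3 implies 1. □

## 6. Applications

We begin with convex minimization and variational inequalities.

**Corollary 6.1.** *Let $g$ be admissible with $\nabla g$ weakly sequentially continuous, or let $E=\ell^p$ and $g=\|\cdot\|^r/r$. Then the conclusion of Theorem 4.1 holds in each of the following cases:*

1. *$T=\partial f$, where $f$ is proper, lower semicontinuous and convex, $f$ attains its minimum, and $f(x)<\infty$;*
2. *$T=A+N_C$ has a zero and $x\in C$, where $N_C$ is the normal cone of a closed convex set $C$, and $A:C\to E^*$ is monotone, hemicontinuous and bounded on bounded sets.*

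*Proof.* Condition (L) follows from Lemma 3.2, or from the relation $\|w+\xi_n\|^q-\|w\|^q-\|\xi_n\|^q\to0$ for weakly null sequences in $\ell^q$. In case 2, $T$ is maximal monotone by Rockafellar [17] and satisfies (a). □

The continuity hypothesis of [14, Corollary 5.4] can itself be characterized through (2).

**Corollary 6.2.** *Let $E$ be uniformly convex and uniformly smooth. Its duality mapping $J_p$ is weakly sequentially continuous if and only if statement 3 of Theorem 5.2 holds for $X=\ell_p^3\oplus_pE\oplus_pE$.*

*Proof.* If $J_p$ is weakly sequentially continuous on $E$, it is so on $E\oplus_pE$, and Lemma 3.2 and Theorem 5.2 apply.

Conversely, statement 3 implies that $E^*\oplus_qE^*$ has (L). Let $\xi_n\rightharpoonup0$. Comparing $(\xi_n,0)$ and $(0,\xi_n)$ at the point $(w,0)$, we obtain
$$\|w+\xi_n\|^q-\|\xi_n\|^q\to\|w\|^q\qquad(w\in E^*).$$
These are convex functions of $w$ with a differentiable limit, so their directional derivatives converge. Thus $J_p^{-1}(w+\xi_n)\rightharpoonup J_p^{-1}w$, and Lemma 3.2 completes the proof. □

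In $L^p$, no coordinates need to be added, and nonexistence can hold for most initial values.

**Theorem 6.3.** *Let $p\ne2$, and let $g=\|\cdot\|^r/r$ on $L^p[0,1]$.*

1. *For every $r\in(1,\infty)$, there are a Lipschitz convex function attaining its minimum and an initial value for which (2), with $T$ its subdifferential, has no local solution.*
2. *If $r=p$, the function can be chosen so that this happens for every initial value in a dense $G_\delta$ set containing $L^s[0,1]$ for all $s\in(p,\infty]$.*

*Proof.* In $L^q[0,1]$, let $\xi_n$ be the Rademacher functions and let $\eta_n=n^{1/q}1_{[0,1/n]}$. Both sequences are normalized and weakly null, while
$$\|1+\xi_n\|^q=2^{q-1},\qquad\|1+\eta_n\|^q\to2.$$
So $L^q[0,1]$ fails (L).

We work in the isometric space $Y=L^p[0,4]$. The functions constant on each of $[0,1]$, $[1,2]$ and $[2,3]$ form a subspace $X=\ell_p^3\oplus_pL^p[3,4]$. Let $P:Y\to X$ average over these three intervals. Put $e=1_{[0,1]}$ and $f_0=f\circ P$, with $f$ given by (12).

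Every subgradient of $f_0$ is constant on the three intervals. Since $J_ru=\|u\|^{r-p}|u|^{p-2}u$, a solution starting at $e$ would remain in $X$ and solve (2) there. This is impossible by the proof of Theorem 5.1. Hence $\max\{f_0,-1\}$ proves assertion 1.

Now let $r=p$. Put $\alpha(u)=\int_0^1u$ and $Qu=\alpha(u)e$, and define
$$f_1(u)=\beta\big(\tfrac74-2\alpha(u)\big)+\|u-Qu\|,\qquad f_2(u)=\beta\big(\tfrac94-3\alpha(u)\big),\qquad f_*=\max\{f_0,f_1,f_2,-1\}.$$
By (14) and the bound $f\ge-\beta\theta$, the function $f_*$ attains its minimum, and $f_*(Qu)\le f_*(u)$ when $\alpha(u)\le1$. At $\alpha e$, the only active function is $f_2$ for $\alpha<1/2$, $f_1$ for $1/2<\alpha<3/4$, and $f_0$ for $3/4<\alpha\le1$.

We claim that, for some $\delta_0>0$, no solution for $f_*$ with $\|u(0)\|<\delta_0$ exists on $[0,6/\beta]$. Suppose that $u$ is such a solution, and put
$$v=J_pu,\qquad b=\int_0^1v,\qquad\Phi=\frac{\|v\|^q-|b|^q}q=\min_{\lambda\in\mathbb R}D(\lambda e,u).$$
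While $\alpha(u)\le1$, we have $\beta/2\le b'\le3\beta$. For small $\delta_0$, only $f_2$ is active until $b=4^{1-p}$, and so $v(t)=v(0)+3\beta te$ up to that time. That time is less than $1/\beta$, and the value of $\Phi$ there tends to zero with $\delta_0$.

Continue while $\alpha(u)<1$ and $b<2$. This lasts for a time at most $4/\beta$. For $b\in[4^{1-p},2]$ and $y\in\mathbb R$,
$$\big||y|^{q-2}y-b^{q-1}-(q-1)b^{q-2}(y-b)\big|\le C\Big(\frac{|y|^q-b^q}q-b^{q-1}(y-b)\Big),$$
as one sees by comparing the two sides near $y=b$ and at infinity. Integrating over $[0,1]$ with $y=v$ gives $|\alpha(u)-b^{q-1}|\le C\Phi$. Therefore
$$\Phi'=\langle u-Qu,v'\rangle+(\alpha(u)-b^{q-1})b'\le f_*(Qu)-f_*(u)+C\Phi\le C\Phi.\tag{23}$$
So $\Phi$ remains uniformly small, $u$ remains close to $b^{q-1}e$, and this period ends with $\alpha(u)=1$.

During the part of the period where $0.6\le b^{q-1}\le0.7$, whose length is bounded below, $f_*=f_1$ at both $u$ and $Qu$. Put $\varrho=\min\{p,2\}$. Since $J_p$ is $(\varrho-1)$-Hölder on bounded sets, we have $\Phi\le D(Qu,u)\le C\|u-Qu\|^\varrho$. For small $\delta_0$, (23) thus gives $\Phi'\le-c_1\Phi^{1/\varrho}$ there, with a fixed $c_1>0$. Hence $\Phi$ reaches zero if $\delta_0$ is small enough, and it stays zero by (23).

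It follows that $u$ reaches $e$ before time $5/\beta$. Since $f_*=f_0$ near $e$, the solution cannot continue. This proves the claim.

Finally, partition $[0,1]$ into intervals $\Omega_j$ with $|\Omega_j|=2^{-j^2}$ for $j\ge2$. Identify each $L^p(\Omega_j)$ isometrically with $Y$, and let $u_j$ be the restriction of $u$ to $\Omega_j$. Define
$$F(u)=\sum_{j=1}^\infty2^{-(q+1)j}\big(f_*(2^{qj}u_j)-f_*(0)\big).$$
This function is Lipschitz and convex, and it attains its minimum. If $u$ is a solution for $F$, then
$$t\mapsto2^{qj}u_j(2^{-(p-1)j}t)$$
is a solution for $f_*$. By the claim, no local solution starts in
$$G=\{x:\|x_j\|<\delta_02^{-qj}\text{ for infinitely many }j\}.$$
This is a $G_\delta$ set. If $x\in L^s[0,1]$ with $s>p$, Hölder's inequality gives $\|x_j\|\le\|x\|_s\,2^{-j^2(1/p-1/s)}$ for $j\ge2$, so $x\in G$. In particular, $G$ is dense. □
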